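# An On-line Approximation Scheme for Energy Efficient Multi-user Scheduling with Strictly Feasible Delay Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study power minimization under individual average delay constraints on an uplink with $N$ users, infinite buffers, and independent i.i.d. arrivals and channels of unknown law. Salodkar, Karandikar and Borkar proposed a learning algorithm for this problem. Their convergence theorem presupposes stability and concerns a surrogate single user cost. We give a different algorithm that is stable in closed loop, meets every delay constraint, and comes within a factor $1+\epsilon$ of the best centralized policy in actual power. We assume that the constraints are strictly feasible and that each user has arrival-free slots with positive probability. Computation is polynomial in $N$ when $\epsilon$, the feasibility margin and a bound on the per-user model parameters are fixed. Convergence time is then polynomial in $N$ and the reciprocal of the smallest arrival probability. The constants are very large. A variant attains the exact optimum in the limit.

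## I. INTRODUCTION

A transmitter on a fading channel can save energy by waiting for a good channel state, at the price of delay [2]. When several users share the channel, a slot given to one is lost to the others. The resulting constrained Markov decision process (CMDP) has one unbounded coordinate per user, and its transition law is usually unknown.

Salodkar, Karandikar and Borkar [1] let each user learn a single user policy and bid a rate, with the slot going to the highest bid. Their Theorem 1 asserts convergence of the value functions and Lagrange multipliers, and satisfaction of the delay constraints at equilibrium. As they point out, its proof assumes stability, while their stability argument assumes convergence. Moreover, the cost being minimized is the power of the requested transmissions, whether or not these take place. We seek an unconditional guarantee for the actual power, without exponential dependence on $N$.

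### A. Related Work

*1) Delay Constrained Scheduling:* The single user learning problem is treated in [3]. The closest multi-user guarantee that we know is due to Neely and Supittayapornpong [4]. Their algorithm handles unknown statistics, with finite buffers and packet drops for the delay constrained users. Its complexity is exponential in the number of these users. The Whittle index policy of [5] scales well, but is a heuristic for the coupled problem.

*2) Learning and Approximation for Large Decision Processes:* For finite weakly communicating CMDPs under a Slater condition, [6] obtains $\tilde O(\sqrt T)$ regret and constraint violation over $T$ steps. Its bounds and running time are polynomial in the number of states, which here is exponential in $N$ even after truncation. Weakly coupled processes can be solved and learnt in polynomial time [7], [8], with a gap per arm that vanishes when the budget grows in proportion to $N$. Our budget is one transmission per slot, and each user has its own constraint.

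We borrow several techniques. Short queues are treated dynamically and long queues through rates, as in the approximation schemes of [9] for matching queues. Renewal frames appear in [4] and queue grouping in [10]. Averaging over scales is a form of the shifting technique [11]. Poisson approximation is used to compress stochastic optimization problems in [12].

### B. Our Contributions

Under the assumptions of Sections II and III, we prove the following.

1) An on-line algorithm keeps the queues stable, meets the original delay constraints, and is $(1+\epsilon)$-optimal among all feasible policies (Theorem 1). It drops no packets and receives no extra capacity.

2) For fixed $\epsilon$, model bound $\Lambda$ and margin $\kappa$, its computation is polynomial in $N$. Its convergence time is polynomial in $N$ and the reciprocal of the smallest arrival probability. The degrees are absolute constants.

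3) A variant that knows neither $\Lambda$ nor $\kappa$ attains the exact optimum (Theorem 2).

We do not prove convergence of the iteration in [1]. Proposition 1 shows that its highest-bid rule cannot provide these guarantees.

Sections II and III give the model and the problem. Section IV describes the algorithm, Section V analyzes it, and Section VI concludes.

## II. SYSTEM MODEL

In slot $n$, user $i$ receives $A_n^i$ packets and has channel state $X_n^i\in\mathcal X$. All these variables are independent, with unknown laws that may depend on $i$ but not on $n$. At most one user transmits. It sends $U_n^i\le\min(Q_n^i,\hat R(X_n^i))$ packets at power $P(X_n^i,U_n^i)$, and
$$Q_{n+1}^i=Q_n^i-U_n^i+A_{n+1}^i,\qquad Q_1^i=A_1^i .$$
The function $P(x,\cdot)$ is nondecreasing and vanishes exactly at $0$. Convexity is not needed.

A nonzero arrival is a *batch*. A channel state $x$ is *usable* if $\hat R(x)\ge1$. Put
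$$\gamma_i=\mathbf EA_n^i,\qquad \alpha_i=\Pr(A_n^i>0)>0,\qquad \alpha_*=\min_i\alpha_i .$$

**(A1)** For an integer $\Lambda\ge2$:

- $|\mathcal X|$, $\hat R(x)$ and $A_n^i$ are at most $\Lambda$;
- $u\le P(x,u)\le\Lambda u$ for $u\le\hat R(x)$;
- $\Pr(A_n^i=0)\ge1/\Lambda$;
- each $\Pr(X_n^i=x)$ is either zero or at least $1/\Lambda$.

After a change of the unit of power, every instance with finite alphabets and all $\alpha_i<1$ satisfies (A1) for some $\Lambda$.

The base station observes the channels. Each user reports $A_n^i$, which takes $\lceil\log_2(\Lambda+1)\rceil$ bits per slot.

## III. PROBLEM FORMULATION

### A. The Constrained Problem

Define
$$\bar P_M^i=\frac1M\mathbf E\sum_{n=1}^MP(X_n^i,U_n^i),\qquad \bar Q_M^i=\frac1M\mathbf E\sum_{n=1}^MQ_n^i,$$
and $\bar Q^i=\limsup_M\bar Q^i_M$. As in [1], delay bounds are expressed through Little's law: a policy is *feasible* if $\bar Q^i\le\delta_i$ for all $i$. Policies may be randomized and may use the entire history and the true laws.

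**(A2)** The constraints have *margin* $\kappa\in(0,1)$. That is, some policy satisfies, for every $i$,
$$\bar Q^i\le(1-\kappa)\delta_i,\qquad \liminf_M\frac1M\sum_{n\le M}\Pr(\text{slot $n$ is idle and $X_n^i$ is usable})\ge\kappa .$$

*Remark 1:* Strict feasibility, meaning that some policy has $\bar Q^i<\delta_i$ for all $i$, implies (A2) for some $\kappa$. Under such a policy the total backlog is at most $D=\lceil2\sum_i\delta_i\rceil$ in at least half of the slots, asymptotically and in expectation. With a fixed positive probability, the next $D+1$ slots have no arrivals and only usable channels. One of those slots must be idle.

*Remark 2:* The margin need not shrink with $N$. Suppose $\sum_i\gamma_i/\mathbf E\hat R(X_n^i)\le\rho^2<1$. Offer each slot to user $i$ with probability $\gamma_i/(\rho\,\mathbf E\hat R(X_n^i))$. The drift of $(Q_n^i)^2$ gives $\bar Q^i\le\Lambda/(1-\rho)$. Hence $\kappa=(1-\rho)/\Lambda$ works whenever all $\delta_i\ge2\Lambda/(1-\rho)$.

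The assumptions imply $\sum_i\gamma_i\le\Lambda$ and $\alpha_i\le\gamma_i\le\delta_i$. Each channel is usable with probability at least $1/\Lambda$. The total arrival $A$ in a slot satisfies, for $\lambda\ge0$,
$$\mathbf Ee^{\lambda A}\le\exp\big(\Lambda(e^{\lambda\Lambda}-1)\big),\qquad \Pr(A=0)\ge e^{-\Lambda^2}.\tag{1}$$
The second bound uses $1-\alpha_i\ge e^{-\Lambda\alpha_i}$.

### B. Notion of Optimality

For a given nonnegative $N\times N$ matrix $w$, let $\Phi(P)=\max_a\sum_iw_{ai}P^i$. This function is monotone and sublinear. The *value* of a policy is $\limsup_M\Phi(\bar P_M)$, and $\Phi^*$ is the infimum of the values of feasible policies.

Weighted sums are a special case. So is $\Phi(P)=\max_iP^i/v_i$. If $v$ is an achievable power vector, for instance a Pareto optimal one, a $(1+\epsilon)$-optimal policy for this choice spends at most $(1+\epsilon)v_i$ for *every* user $i$.

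*Proposition 1:* There is a two-user instance satisfying (A1) and (A2) on which the highest-bid rule of [1], with uniform tie breaking, is infeasible for all bidding policies based on the users' own histories.

*Proof:* Take one channel state, $\hat R=1$, Bernoulli$(1/4)$ arrivals, $\delta_1=17/64$ and $\delta_2=1$. Priority to user 1 gives $\bar Q^1=1/4$ and $\bar Q^2=3/8$, so the constraints are strictly feasible.

Under the highest-bid rule, user 2 must bid with upper frequency at least $1/4$ to be stable. Its bid is independent of the current arrival of user 1. When both occur, that packet is delayed with probability at least $1/2$. Thus $\bar Q^1\ge1/4+1/32>\delta_1$. ∎

## IV. SOLUTION STRATEGY: DECOMPOSITION BY TIME SCALES

Users with tight delay bounds are scheduled jointly over frames of bounded length. The others need only be given suitable service rates. No single dividing line suits all users, so we mix several.

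### A. Parameters and Classes of Users

Set
$$\theta=\frac{\epsilon}{2\Lambda},\quad s=\theta\kappa,\quad\sigma=\frac s{12\Lambda},\quad \nu=\Big\lceil\frac{2\Lambda^2}\sigma\Big\rceil,\quad m=\Big\lceil2\Lambda\ln\frac{20}\sigma\Big\rceil,\quad\eta_0=\frac\sigma{16\Lambda m}.$$
Let $W\ge\Lambda$ be the constant of Lemma 5, which depends only on $\Lambda$ and $\sigma$. There are $J=\lceil(240\Lambda+4W)/\sigma\rceil$ *scales*. Starting with $K_1=1$, choose integers

- $G_j=\lceil24\Lambda K_j/\sigma\rceil$;
- $H_j\ge G_j+m$, large in terms of $K_j$ (Lemmas 4 and 5);
- $K_{j+1}\ge2H_j$, large in terms of $H_j$ (Lemma 6).

Put $\xi=\sigma/(100\Lambda WH_J)$. Finally, choose $\zeta$, $1/B$, $\eta$ and $\omega$ to be sufficiently small reciprocals of integers, in this order. All parameters depend only on $(\Lambda,\kappa,\epsilon)$.

Time is divided into *phases*, with phase $k$ lasting $k$ slots. Hats on probabilities and means denote empirical estimates from the earlier phases.

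Fix a scale $j$ and write $K,G,H$ for $K_j,G_j,H_j$. User $i$ is *fast* if $\delta_i\le K_{j+1}\hat\gamma_i$, and *patient* otherwise. A fast user is *large* if $\hat\alpha_i\ge\eta$, and a patient user is *large* if $\hat\alpha_i\ge\eta_0$. The other users are *small*.

The *occupancy* of a set of packets is their total contribution to $\sum_{n,i}Q_n^i$.

### B. Block Rules and Frame Rules

*1) Block rules:* A small patient user packs its packets into *tokens*. A token $(x,u)$ contains $u$ packets, $1\le u\le\hat R(x)$, to be sent together in a channel state $x$ of positive probability. Its energy is $P(x,u)$.

A *block rule* processes $\nu$ consecutive batches. After each batch it releases some tokens, using only the batch sizes seen in the block and its own randomness. After the last batch it must hold nothing. Blocks are repeated independently. Define
$$r_i=\frac{\alpha_i}\nu\mathbf E[\text{tokens per block}],\qquad p_i=\frac{\alpha_i}\nu\mathbf E[\text{energy per block}].$$
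Let $q_i$ be the expected number of packets held after a batch, averaged over the $\nu$ positions. These are the stationary token rate, power and holding.

*2) Frame rules:* A *frame rule* is a randomized causal rule for $H$ slots that starts with no packets. It observes the arrivals of fast users and the channels of large users. It also observes the channel of each small fast user from that user's first batch onward. In each slot it takes one of these actions:

- send packets of one fast user that arrived in the frame;
- offer a rate $u\le\hat R(X^i)$ to a large patient user $i$;
- offer the slot to the *pool* of small patient users;
- declare the slot *spare*;
- waste the slot.

A packet is *old* if it arrived in the first $H-K$ slots and is unsent at the end of the frame. The *statistics* of the rule are as follows.

- For fast $i$, $Hp_i$, $Hq_i$ and $Ho_i$ are its expected energy, occupancy and number of old packets. Also, $Gl_i$ is its expected number of packets left after slot $G$.
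- For large patient $i$, $H\mu_i$ and $Hp_i$ are the expected sums of $u$ and of $P(X^i,u)$ over its offers.
- $H\mu_0$ is the expected number of pool slots.
- $b_t$ is the probability that slot $t$ is spare. For large $i$, $b_{t,i}$ is the probability that it is spare and the channel of $i$ is usable.

Statistics not defined for a user are zero. A frame rule together with block rules is *$a$-valid* if
$$b_t,\ b_{t,i}\ge(1+a)\Lambda\sigma\quad(t\le H,\ i\text{ large}),\tag{2}$$
$$\sum_il_i\le\frac\sigma{4a},\qquad\sum_io_i\le\frac\sigma{4a},\tag{3}$$
$$\mu_i\ge(1+a\sigma)\gamma_i\quad(i\text{ large patient}),\qquad\mu_0\ge\sum_ir_i+a\sigma.\tag{4}$$
Its *costs* are
$$\mathsf P_i=p_i+\Lambda o_i,\qquad\mathsf Q_i=q_i+WHo_i .$$

### C. Planning Algorithm

A general frame rule is too large to store, so we hide the identities of the small fast users.

A *type* is a pair of laws, for the batch size and the channel, whose probabilities are multiples of $\zeta$. Each small fast user receives a type by rounding its estimated laws. A *label* is a type together with a tag in $(\zeta\mathbb Z\cap[0,\Lambda^2H])^4$. Let $\mathcal L$ be the set of labels.

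A *labelled rule* is a frame rule that sees labels in place of the identities of small fast users. Simultaneous batches are presented in random order. The rule wastes all remaining slots once these users have brought more than $B$ batches, or one of them has brought two.

A *configuration* consists of a scale, a vector $\beta\in(\eta\mathbb Z\cap[0,2\Lambda])^{\mathcal L}$, and a mixture of deterministic labelled rules. The mixture is taken from a finite grid that approximates every mixture within total variation $\zeta$. If $\sum_i\hat\gamma_i\le2\Lambda$, the number of large users, and hence of configurations, is bounded independently of $N$.

A *plan* is a configuration together with an *assignment*. This gives each small patient user a mixture of deterministic block rules that use only channel states observed for it. It gives each small fast user a distribution $(y_{i\ell})$ on the labels of its type, sampled afresh whenever the frame rule is started. We require
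$$\Big|\sum_i\hat\alpha_iy_{i\ell}-\beta_\ell\Big|\le\eta\qquad(\ell\in\mathcal L).\tag{5}$$

Plans are evaluated in an *ideal frame*. There, large users follow their estimated laws. In each slot, independent Poisson$(\beta_\ell)$ numbers of one-batch users with label $\ell$ appear, following the laws of their type. The *computed statistics* are defined as follows.

- The statistics of large users, and $b_t$ and $\mu_0$, are those of the ideal frame.
- Insert one extra user with label $\ell$ at slot $t$ of an ideal frame. Let $\phi_\ell$ be its expected contribution to $(p,q,o,l)$, summed over $t$. A small fast user is given the statistics $\hat\alpha_i\sum_\ell y_{i\ell}\phi_\ell$.
- Block rules are evaluated under the estimated laws.

At the start of a phase, the base station finds a mixture of plans, at most one per configuration, that solves
$$\begin{aligned}\text{minimize }\ &\Phi(\text{mean of }\mathsf P)\\ \text{subject to }\ &\text{mean of }\mathsf Q_i\le(1-s+2\sigma)\delta_i\quad\text{for all }i,\\&\text{every plan used is 2-valid.}\end{aligned}\tag{6}$$
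Here computed statistics and $\hat\gamma_i$ are used. It draws one plan from the mixture for the whole phase. It idles instead if the data contradict the size bounds in (A1), some $\hat\alpha_i=0$, $\sum_i\hat\gamma_i>2\Lambda$, or (6) is infeasible.

For a fixed configuration, the computed statistics are affine in the assignment. Take as variables the weight of each configuration and its products with the assignment probabilities. Then (6) is a linear program with at most a constant times $N$ variables and constraints. Allowing several plans per configuration gains nothing, since their assignments can be averaged.

### D. Scheduling Algorithm

A phase is a sequence of *cycles*. Each consists of a frame, run by the plan's frame rule, followed by a *closing period*. All queues below are served in order of entry, except as specified in step 2.

1) *Patient queues.* Each large patient user has a queue of packets. The small patient users are split greedily into $m$ groups whose computed token rates differ by at most the largest individual rate. Each group has a queue of tokens. Only items present at the start of the cycle are eligible for service.

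   An offer of rate $u$ sends up to $u$ eligible packets. In a pool slot, a group with an eligible head token $(x,u)$ of user $i$ is *ready* if $X^i=x$ and an independent coin of bias $\min\{1,1/(2\Lambda\widehat{\Pr}(X^i=x))\}$ succeeds. A uniformly chosen ready group sends its head token.

2) *Spare slots.* There are two further packet queues, *deferred* and *residual*. Before each frame, a fair coin selects one of them, and slot $t$ is earmarked for its $t$th packet. That packet is sent if the slot is spare and its channel is usable.

3) *Closing.* At the end of the frame, old packets join the deferred queue. Its other unsent fast packets form the *closing backlog*. While this has size $z>0$, a round of $G$ slots is played.
   - If $z\ge G$, run the first $G$ slots of the frame rule on new arrivals. Earmark slot $t$, if spare, for the $t$th backlog packet, and ignore all offers.
   - If $z<G$, send the $t$th backlog packet in slot $t$ if its channel is usable, and send nothing else.

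   Unsent fast arrivals join the backlog at the end of the round.

4) *Phase boundaries.* In each phase, every small patient user diverts its first few batches to the residual queue before starting its first block. Their number is independent and uniform on $\{0,\dots,\nu-1\}$. When the phase ends, even in mid-cycle, all waiting packets join the residual queue.

## V. ANALYSIS OF THE SCHEME

Below, $C$ denotes computable constants depending only on $(\Lambda,\kappa,\epsilon)$. The constants in $O(\cdot)$ depend only on $\Lambda$.

*Theorem 1:* Assume (A1) and (A2), and let $\epsilon\in(0,1)$. There is an absolute constant $c$ such that, for every $M\ge(CN/\alpha_*)^c$, the algorithm of Section IV satisfies
$$\bar Q_M^i\le\delta_i\quad(i=1,\dots,N),\qquad\Phi(\bar P_M)\le(1+\epsilon)\Phi^*.$$
In particular, the closed loop is stable, in the sense that $\sum_i\bar Q^i<\infty$. The algorithm knows $\Lambda$ and $\kappa$, but not the laws. It uses $CN$ amortized operations per slot, plus the construction and solution of one linear program with at most $CN$ variables and constraints per phase.

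We first show that (6) has a good solution. We then show that the costs $\mathsf P,\mathsf Q$ bound the actual performance. Finally we account for learning.

Call the estimates *accurate* if every estimated arrival and channel probability is within $\omega\alpha_*^2$ of the truth. Then $\hat\alpha_i$ and $\hat\gamma_i$ have relative error $O(\omega)$, the batch size laws have error $O(\omega\alpha_*)$, and the channel supports are almost surely correct. Accuracy is assumed in Sections V-A and V-B.

### A. Optimality of the Plan

*Lemma 1:* For every feasible policy there is a vector $p^*\ge\gamma$, with $\Phi(p^*)$ at most the value of the policy, and a stationary causal schedule on $\mathbb Z$ such that
$$\mathbf EQ^i\le(1-s)\delta_i,\qquad\Pr(\text{idle, }X^i\text{ usable})\ge s,\qquad p_i^0\le p_i^*+\theta\Lambda\gamma_i .$$
Here $p_i^0$ is the mean power of user $i$ in the schedule. In particular, $\Phi(\gamma)\le\Phi^*$.

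*Proof:* Shift $(Q,A,X,U)$ by a uniform time in $[1,M]$. The mean backlog is bounded, so these laws are tight. A subsequential limit is stationary and obeys the dynamics, and $(A_n,X_n)$ remains independent of the past.

Fatou's lemma gives $\mathbf EQ^i\le\delta_i$. Power is bounded, so its mean converges along the subsequence to a vector $p^*$. Stationarity gives $\mathbf EU^i=\gamma_i$, whence $\gamma_i\le p_i^*\le\Lambda\gamma_i$.

Do the same for the policy in (A2), and mix the two limits with weights $1-\theta$ and $\theta$. ∎

We call this schedule the *reference*, and serve each user's packets in it in order of arrival. Let $d_i$ be the sojourn of a typical packet of user $i$. Little's law gives $\gamma_i\mathbf Ed_i=\mathbf EQ^i$.

*Lemma 2:* There is a mixture, over scales, of 3-valid rules whose mean costs satisfy
$$\mathsf Q_i\le(1-s+\sigma)\delta_i,\qquad\mathsf P_i\le p_i^0+4\Lambda\sigma\gamma_i .$$

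*Proof:* 1) *Block rules.* Let $\rho_i=\Pr(U^i>0)$ in the reference. For each small patient user we construct a block rule with
$$r_i\le\rho_i+\frac{2\Lambda\alpha_i}\nu,\qquad p_i\le p_i^0+\frac{2\Lambda^2\alpha_i}\nu,\qquad q_i\le(1-s)\delta_i.\tag{7}$$
In both cases below, packets remaining at the end of the block are released as one-packet tokens.

Suppose $\delta_i\ge2\Lambda$. Draw tokens independently from the law of $(X^i,U^i)$ given $U^i>0$, and release each as soon as enough packets are held. Fewer than $\Lambda\le\delta_i/2$ packets then remain held. The drawn tokens, including the last unfilled one, have total size at most the block's arrivals plus $\Lambda$. By Wald's identity their expected number is at most $(\rho_i/\gamma_i)(\nu\gamma_i/\alpha_i+\Lambda)$. Each has mean energy $p_i^0/\rho_i$. Since $\rho_i\le\gamma_i$ and $p_i^0\le\Lambda\gamma_i$, (7) follows.

Suppose $\delta_i<2\Lambda$. Condition the reference on a batch of user $i$ at $t_1=0$, and let $t_2<t_3<\cdots$ be its later batch times. After batch $n\le\nu$, release one token for each transmission of this block's packets during $[t_n,t_{n+1})$, containing just those packets. The size of batch $n+1$ is independent of the history before $t_{n+1}$. Successive conditional laws therefore realize these releases as a randomized block rule.

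The conditioned (Palm) law is invariant under the shift from one batch to the next. Thus each interval contains on average $\rho_i/\alpha_i$ transmissions of user $i$ and energy $p_i^0/\alpha_i$. The number of packets not released after batch $n$ is at most $Q^i-U^i$ at time $t_{n+1}-1$. Since arrivals are independent of the past, this has mean at most $\mathbf EQ^i\le(1-s)\delta_i<2\Lambda$. Again (7) follows.

2) *Frame rule.* Given the earlier observations of a frame rule, its next observation is independent of the reference's past. The rule can therefore simulate the reference causally, sampling everything unobserved from its conditional law.

It sends fast packets that arrived in the frame exactly when the reference does. By monotonicity of $P$, fast users then have $p_i\le p_i^0$ and $q_i\le\mathbf EQ^i$. A transmission of a large patient user becomes an offer of the same rate. A transmission of a small patient user becomes a pool slot.

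Split the idle slots of the reference at random into three equal shares. The first is spare, which gives (2) with $a=3$ because $s/3=4\Lambda\sigma$. The second goes to the pool, so (7) gives $\mu_0\ge\sum_ir_i-\sigma+4\Lambda\sigma$.

In the third share, select large patient user $i$ with probability $\gamma_i/\Lambda$, and offer one packet if its channel is usable. This provides a rate of at least $4\sigma\gamma_i$, which we thin to exactly $3\sigma\gamma_i$. Hence (4) holds with $a=3$. Every user has $p_i\le p_i^0+3\Lambda\sigma\gamma_i$.

3) *Choice of scales.* By stationarity, a user that is fast at scale $j$ satisfies
$$H_jo_i\le\gamma_i\mathbf E[\min(d_i,H_j);\,d_i>K_j],\qquad l_i\le\gamma_i\Big(\frac{K_j}{G_j}+\Pr(d_i>K_j)\Big).\tag{8}$$
If $j_0$ is the first scale at which $i$ is fast, then $\mathbf Ed_i\le2K_{j_0+1}$. Markov's inequality and $K_{j+1}\ge2K_j$ give
$$\sum_{j\ge j_0}\Pr(d_i>K_j)\le5 .$$
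Let $\tau_j=\sum_{i\text{ fast at }j}\gamma_i\Pr(d_i>K_j)$. Then $\sum_j\tau_j\le5\Lambda$, so at least half of the scales have $\tau_j\le10\Lambda/J\le\sigma/24$. At these scales (8) gives (3) with $a=3$. Mix them uniformly.

For any $d$,
$$\sum_j\min(d,H_j)\mathbf 1\{d>K_j\}\le2d .$$
Indeed, if $j'$ indexes the last nonzero term, that term is at most $d$, and the earlier ones sum to at most $K_{j'}<d$. Hence the mean of $WH_jo_i$ is at most $4W\delta_i/J\le\sigma\delta_i$. The mean of $\Lambda o_i$ is at most $10\Lambda\gamma_i/J\le\sigma\gamma_i$. ∎

Call two lists of statistics *close* if $b_t,b_{t,i},\mu_0$ differ by at most $\xi$, each $q_i$ by at most $\xi\delta_i$, and every other statistic of user $i$ by at most $\xi\gamma_i$. Passing to a close list turns 3-validity into 2-validity, and 2-validity into 1-validity, even if $\gamma_i$ and $\hat\gamma_i$ are interchanged. It changes $\mathsf P_i$ by at most $\sigma\gamma_i$ and $\mathsf Q_i$ by at most $\sigma\delta_i$.

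*Lemma 3:* (a) The computed and true statistics of any plan are close. (b) For any frame rule and block rules, some plan at the same scale has computed statistics close to their true statistics.

*Proof:* For block rules, estimation changes $q_i$ by $O(\nu^2\omega\alpha_*)$ and $r_i,p_i$ by $O(\nu\omega\alpha_i)$. These errors are small enough, since $\alpha_*\le\delta_i$.

(a) Couple the real and ideal frames in four steps.

- Replace the batches of each small fast user by Poisson batches of intensities $\alpha_iy_{i\ell}$. The two agree, and contain at most one batch, except with probability $O(H^2\alpha_i^2)$. The sum over users is $O(H^2\eta)$.
- Replace the laws of the sizes and observed channels of these batches by their types. There are $O(H)$ batches on average, so this costs $O(H^2\zeta)$.
- Change the total label intensities to $\beta$. By (5), this costs $O(H|\mathcal L|\eta+H\omega)$.
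- Replace the laws of the large users by their estimates. The cost tends to zero with $\omega$.

More than $B$ batches occur with probability $O(H/B)$. By the order in which $\zeta,B,\eta,\omega$ are chosen, the total failure probability $\Delta$ can be made arbitrarily small, uniformly in $N$.

The same bound holds conditionally on a batch of a given large fast user at a given slot. It also holds conditionally on a batch of a small fast user $i$, with label $\ell$, at slot $t$, when the ideal frame has an inserted user there. Indeed, the other users are unaffected by the conditioning. Excluding further batches of $i$ and restoring its Poisson intensity each cost $O(H\eta)$.

Divide the energy of each transmission equally among its packets. Each statistic of a fast user is then $\alpha_i$ times an average, over arrival slots, of such conditional expectations of quantities bounded by $\Lambda^2H$. Its error is therefore $O(\alpha_iH(\Delta+\omega))$. The remaining statistics have error $O(\Delta)$. This suffices for large patient users, since $\gamma_i\ge\eta_0/2$ and $\eta_0$ was fixed before $\zeta$.

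(b) Tag each small fast user with its true vector $(p_i,q_i,o_i,l_i)/\alpha_i$, rounded to the grid. Assign it the resulting label, and choose $\beta$ to satisfy (5).

The labelled rule gives each arriving user with label $\ell$ an independent identity, drawn from the users with that label in proportion to $\alpha_i$. It then runs the given frame rule. It wastes the remaining slots if an identity repeats or the data are impossible for the drawn identities.

The coupling in (a) applies with these identities attached. Thus $\phi_\ell$ is within $O(H\Delta)$ of a weighted average of the vectors $(p_i,q_i,o_i,l_i)/\alpha_i$ of the users with label $\ell$. These vectors differ by at most $\zeta$ in each coordinate. The other statistics are compared as in (a). Rounding the mixture of labelled rules adds $\zeta$ to $\Delta$, also conditionally, since the rule is drawn independently of the data. ∎

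All these errors can be made smaller than required, so a fixed numerical precision suffices for the ideal frame.

By Lemmas 1–3, program (6) is feasible and every plan in its solution is 1-valid for the true statistics. Its true mean costs satisfy
$$\mathsf Q_i\le(1-s+3\sigma)\delta_i,\qquad\Phi(\mathsf P)\le(1+\theta\Lambda+4\Lambda\sigma+2\sigma)\Phi^*.\tag{9}$$

### B. Queue Stability

Consider an uninterrupted run of a 1-valid plan, with all queues except the residual one initially empty. Frames and closing periods do not consult the patient, deferred or residual queues. Hence the cycle lengths $L_1,L_2,\dots$ are i.i.d. and independent of the patient users' arrivals.

*Every earmarked packet is sent with probability at least $\sigma$.* For large users this follows from (2). The channel of a small user is independent of the event that slot $t$ is spare and that channel is still unobserved. The probability is therefore at least $(b_t-2\eta H)/\Lambda\ge\sigma$.

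We use the following consequence of Taylor's formula, familiar from [13].

**(D)** If $\mathbf EY\le-a<0$ and $\mathbf Ee^{a'|Y|}\le a''$ for some $a'>0$, then $\mathbf Ee^{\lambda Y}\le1-\lambda a/2$ for all sufficiently small $\lambda>0$, depending only on $a,a',a''$.

*Lemma 4:* There is a constant $C_0$, depending only on $\Lambda,\sigma,K$, such that the closing time $T$ satisfies
$$\mathbf E[T\mid\text{initial backlog }z]\le\frac{2(z+C_0)}\sigma,\qquad\mathbf ET\le C_0,\qquad\mathbf Ee^{T/C_0}\le2 .$$
During a closing period, the backlog packets and new arrivals of fast user $i$ have expected occupancy at most $C_0\gamma_i$.

*Proof:* A round with $z\ge G$ sends on average at least $\sigma G$ backlog packets. By (3) it adds on average at most $\sigma G/4$. By (1), a round with $0<z<G$ empties the backlog with probability at least $\pi=(\Lambda e^{\Lambda^2})^{-G}$. It adds on average at most $\Lambda G$ packets.

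Let
$$f(z)=z+\frac{(\Lambda+1)G}\pi\mathbf 1\{z>0\}.$$
The drift of $f$ per round is at most $-\sigma G/2$ whenever $z>0$. Optional stopping gives $\mathbf E[T\mid z]\le2f(z)/\sigma$.

By (1) and (D), for a small $\lambda$ the mean of $e^{\lambda f}$ contracts by a fixed factor in each round until absorption. The initial backlog is at most the arrivals in $K$ slots. Writing $Z_n$ for the backlog before round $n$, we see that $\mathbf E[e^{\lambda f(Z_n)};Z_n>0]$ decays geometrically, with constants independent of $H$. This proves the moment bounds.

Condition on a batch of user $i$ in a round that starts at $z$. Its packets stay on average at most
$$G+\frac2\sigma\big(f(z)+\Lambda(G+1)\big)$$
slots. The round brings $\gamma_iG$ packets of this user on average. Summing over rounds with the geometric bound gives a constant times $\gamma_i$. Finally, on average $\gamma_iK$ of its packets arrive in the last $K$ slots of the frame. Conditionally on any such batch, the initial backlog has mean at most $\Lambda(K+1)$, so these packets also contribute a constant times $\gamma_i$. ∎

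We require $H\ge4\Lambda C_0/\sigma$. Then $\mathbf EL_1\le(1+\sigma/4)H$. The expected occupancy and energy of these packets in a closing period are each at most $\sigma\gamma_iH/4$.

*Lemma 5:* If $H$ is large enough, the packets of user $i$ deferred in the first $n$ cycles have expected occupancy in the deferred queue at most
$$nH\big(WHo_i+\sigma\gamma_i/4\big).$$
Here $W=O(\sigma^{-2})$ does not depend on the scale.

*Proof:* Let $Z_h$ be the deferred backlog at the start of cycle $h$. Let $F_h$ be the total arrivals in its frame, and $F_h^i$ those of user $i$. On average at least $(\sigma/2)\min(Z_h,H)$ packets leave, and at most $\sigma H/4$ enter. The change is bounded by $H+F_h$. Hence
$$\mathbf E[Z_{h+1}^2-Z_h^2\mid Z_h]\le-\sigma HZ_h/2+O(H^2),$$
and summation gives $\sum_{h\le n}\mathbf EZ_h=O(nH/\sigma)$. Applying (D) when $Z_h\ge H$ also gives
$$\sup_h\mathbf Ee^{Z_h/C}\le C.\tag{10}$$

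A packet deferred in cycle $h$ first waits for closing, which takes on average at most $2(F_h+H)/\sigma$ slots. Its position is at most $Z_h+F_h$. While this position exceeds $H$, it falls by at least $\sigma H/2$ per cycle on average. Afterwards the packet leaves in each cycle with probability at least $\sigma/2$. By Wald's identity, its conditional mean wait is at most $6(Z_h+F_h+H)/\sigma$.

The frame is independent of $Z_h$. Thus cycle $h$ contributes at most
$$\frac6\sigma\Big(Ho_i\,(\mathbf EZ_h+3\Lambda H)+\mathbf E\big[F_h^i(F_h-2\Lambda H)^+\big]\Big).$$
The last expectation is at most $\gamma_iH\,\mathbf E(F_h+\Lambda-2\Lambda H)^+$. Now $F_h$ is a sum of independent variables in $[0,\Lambda]$, with mean at most $\Lambda H$. By Chernoff's bound, this term is at most $\gamma_iH\sigma^2/24$ for large $H$. Sum over $h$. ∎

*Lemma 6:* The length of each patient queue at cycle starts also satisfies (10). If $K_{j+1}$ is large enough, the packets of user $i$ entering a patient queue in one cycle have expected occupancy there at most $\sigma\delta_i$.

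*Proof:* The constants in this proof depend only on $\Lambda,\sigma,K,H$.

1) *Service.* For a large patient user, let $S_h$ be the total rate offered in cycle $h$, and put $r=\gamma_i$.

In a pool slot, groups with eligible heads are ready independently, with probabilities between $\rho_-$ and $\rho_+$, where $\rho_\pm=(1\pm\sigma/40)/(2\Lambda)$. This holds given the past, all arrivals, all token releases and all frames. Each such group is served with probability at least
$$\rho_-\,\mathbf E\frac1{1+\mathrm{Bin}(m-1,\rho_+)}=\frac{\rho_-}{\rho_+}\cdot\frac{1-(1-\rho_+)^m}m\ge\frac{1-\sigma/8}m .$$
By coupling, we may suppose that a given group is served, if it has an eligible head, whenever an independent coin of this last bias succeeds. Let $S_h$ count the successes in the pool slots of cycle $h$. By the greedy split and the choice of $\eta_0$ and $\xi$, the group's true token rate is $r\le(\sum_ir_i+\sigma/8)/m$.

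In both cases the pairs $(L_h,S_h)$ are i.i.d. and independent of the input process, and $S_h\le\Lambda H$. From (4) and $\mathbf EL_h\le(1+\sigma/4)H$,
$$\mathbf E[S_h-rL_h]\ge1/C.\tag{11}$$

2) *Input.* Complete each small patient user's diverted batches to a block by adding a fictitious past. This embeds its releases and holdings in a stationary block process. We claim that the stationary input $I(t)$ to a queue in any $t$ consecutive slots satisfies
$$\mathbf Ee^{\lambda I(t)}\le e^{(\lambda r+C\lambda^2)t},\qquad0<\lambda\le1.\tag{12}$$

For a large user this is Hoeffding's lemma. For a small user, condition on its having $n\ge1$ batches in the window. Its token count has mean $nr_i/\alpha_i$. Given also its position in the block, the count is a sum of at most $n$ independent terms in $[0,\Lambda\nu]$, with conditional mean within $2\Lambda\nu$ of $nr_i/\alpha_i$.

Two applications of Hoeffding's lemma bound its moment generating function by $\exp(n(\lambda r_i/\alpha_i+C\lambda^2))$. Average over $n\sim\mathrm{Bin}(t,\alpha_i)$ and multiply over users, using $\sum_i\alpha_i\le\Lambda$. This gives (12).

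3) *Backlog and delay.* With $I_h$ the stationary input in cycle $h$, the queue length satisfies $Z_{h+1}\le(Z_h-S_h)^++I_h$. Therefore
$$Z_{h+1}\le\Lambda H+\max_{h'\le h}\sum_{g=h'}^h(I_g-S_g).$$
Conditioning on the cycles and using (12), a sum of $n$ terms has moment generating function at most
$$\big(\mathbf Ee^{\lambda(rL_1-S_1)+C\lambda^2L_1}\big)^n .$$
For small $\lambda$ this decays geometrically, by (11), Lemma 4 and (D). Summing over $h'$ proves (10).

By (11), a cycle serves an eligible head with probability at least $1/C$. An item entering in cycle $h$ thus has conditional mean wait at most $L_h+CZ_{h+1}$. Each batch triggers the entry of at most $\Lambda\nu$ packets. Given $L_h$, the users' batch counts are independent $\mathrm{Bin}(L_h,\alpha_i)$ variables, independent of $Z_h$. The required occupancy is therefore at most
$$C\alpha_i\,\mathbf E[L_h(L_h+Z_h+1)]\le C'\alpha_i .$$
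Since $\delta_i\ge K_{j+1}\gamma_i/2$, it suffices to take $K_{j+1}\ge2C'/\sigma$. ∎

*Lemma 7:* Suppose phase $k$ uses a 1-valid plan and starts with $z$ residual packets. Conditionally on the past and the plan, the following hold.

(a) Outside the residual queue, user $i$ has expected occupancy at most $(k+H)(\mathsf Q_i+\sigma\delta_i)$ and expected energy at most $(k+H)(\mathsf P_i+\sigma\gamma_i)$.

(b) The residual queue has expected occupancy and energy at most $C(z+N)^2$.

(c) For $t\ge0$, the next phase starts with at most $(z-k/C)^++CN+t$ residual packets, except with probability $Cke^{-t/C}+Ce^{-k/C}$.

*Proof:* The phase is contained in the first $\lceil k/H\rceil$ cycles of an uninterrupted run. For (a), add the frame statistics, the stationary block statistics and the bounds of Lemmas 4–6. A deferred packet costs energy at most $\Lambda$, and a partly used offer costs no more than a full one.

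At most $\Lambda\nu N$ packets are diverted to the residual queue during the phase. Their entry times are independent of the cycles, so the mean time from entry to the next cycle is at most $\mathbf EL_1^2$. Each cycle sends the residual head with conditional probability at least $\sigma/2$. Every residual packet thus waits on average at most $C(z+N)$ slots, which proves (b).

By Chernoff's and Azuma's inequalities, except with probability $Ce^{-k/C}$, the first $\lfloor k/(3H)\rfloor$ cycles fit in the phase and remove at least $\min(z,k/C)$ of the initial packets. At any time in a cycle, the number of other packets is at most the sum of:

- $2\Lambda\nu N$, for held and diverted packets;
- the contents of the deferred and patient queues at the start of the cycle;
- the arrivals during the cycle.

There are at most $C$ such queues. The last two quantities have exponential tails by (1), (10) and Lemma 4. A union bound over at most $k$ cycles proves (c). ∎

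### C. Convergence Analysis

The estimates use only arrivals and channel states. Their quality is therefore unaffected by the scheduling decisions, and no prior stability is needed.

*Proof of Theorem 1:* By Hoeffding's inequality, the estimates for phase $k$ are inaccurate with probability at most $CN\exp(-k^2\alpha_*^4/C)$. Let $z_k$ be the residual backlog at the start of phase $k$.

Take $k\ge k_0=(CN/\alpha_*)^{c_0}$, where $c_0$ is a sufficiently large absolute constant. By Lemma 7(c), with probability at least $1-k^{-5}$, all phases in $[\sqrt k,k]$ have accurate estimates and
$$z_{h+1}\le(z_h-h/C)^++k^{1/8}\le\max\Big(z_h-\frac h{2C},\ k^{1/8}\Big)\qquad(\sqrt k\le h<k).$$
Since $z_{\lceil\sqrt k\rceil}\le\Lambda Nk$, iteration gives $z_k\le k^{1/8}$. This event is determined before phase $k$ begins.

On this event, Lemma 7(b) bounds the residual cost of phase $k$ by $C(k^{1/8}+N)^2$. Off the event, the occupancy and energy of the phase are $O(Nk^3)$, which contributes $O(N/k^2)$ in expectation. Both terms are small compared with $\sigma\alpha_*k$.

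Let $e_k$ be the vector of expected energies in phase $k$. Lemma 7(a), (9), sublinearity of $\Phi$ and $\Phi(\gamma)\le\Phi^*$ give
$$\mathbf E\sum_{n\in\text{phase }k}Q_n^i\le k(1-s+5\sigma)\delta_i,\qquad\Phi(e_k)\le k(1+\theta\Lambda+4\Lambda\sigma+4\sigma)\Phi^*.\tag{13}$$

The phases before $k_0$ cost $O(Nk_0^4)$ in total. The phase containing slot $M$ has length $O(\sqrt M)$, and its cost up to $M$ is at most its full cost. For $M\ge(CN/\alpha_*)^c$, these two effects add at most $\sigma\delta_i$ to $\bar Q_M^i$ and $\sigma\gamma_i$ to $\bar P_M^i$. The claims follow from
$$6\sigma\le s,\qquad\theta\Lambda+4\Lambda\sigma+5\sigma\le2\theta\Lambda=\epsilon .$$

Finally, in each slot the algorithm updates counts, consults rules of bounded size, and moves packets between queues. Each packet is moved a bounded number of times. This takes $CN$ amortized operations. The size of the linear program was bounded in Section IV-C. ∎

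### D. Exact Optimality

*Theorem 2:* There is an on-line algorithm, knowing neither the laws nor $\Lambda$ nor $\kappa$, with the following property. On every strictly feasible instance of the model of Section II with finite alphabets and $0<\alpha_i<1$, it is feasible and has value exactly $\Phi^*$. Its computation near slot $n$ obeys the bounds of Theorem 1 with $C$ replaced by an absolute constant times $\log(n+2)$.

*Proof:* For integers $h\ge2$, let $C(h)\ge h$ be an increasing computable bound on all the constants above, including $1/\sigma$, for $(\Lambda,\kappa,\epsilon)=(h,1/h,1/h)$. In phase $k$ use the largest $h=h(k)$ with $C(h)\le\log k$. Idle if there is none, or if the known channel and power data violate (A1) for it.

We have $h(k)\to\infty$. By Remark 1, (A1) and (A2) hold for the parameters of all sufficiently late phases.

The proof of (13) links different phases only through the accuracy bound and Lemma 7(c). It therefore applies with the common bound $C=\log k$ for the phases in $[\sqrt k,k]$. Its requirement $k\ge(N\log k/\alpha_*)^{c_0}$ holds eventually. Thus every late phase $k$ has expected occupancy at most $k\delta_i$ for user $i$, and $\Phi(e_k)\le k(1+1/h(k))\Phi^*$.

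Summing over phases gives feasibility and value at most $\Phi^*$. A feasible policy cannot have a smaller value. ∎

## VI. CONCLUSIONS

For strictly feasible delay constraints and users with occasional arrival-free slots, the uplink problem of [1] can be learnt to exact optimality without assuming stability. For fixed accuracy, model bound and margin, a $(1+\epsilon)$-optimal schedule that meets all the constraints requires only polynomial computation in the number of users.

The result is one of complexity and not a practical design. The recursion defining the scales iterates exponentials, and the computation is done at the base station. It remains open whether the dependence on $1/\epsilon$ and $1/\kappa$ can be made polynomial, and whether the lower bound on channel probabilities can be removed from Theorem 1.

## REFERENCES

[1] N. Salodkar, A. Karandikar and V. S. Borkar, "A stable on-line algorithm for energy efficient multi-user scheduling," arXiv:0908.3269, 2009.

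[2] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[3] N. Salodkar, A. Bhorkar, A. Karandikar and V. S. Borkar, "An on-line learning algorithm for energy efficient delay constrained scheduling over a fading channel," *IEEE J. Sel. Areas Commun.*, 2008.

[4] M. J. Neely and S. Supittayapornpong, "Stochastic optimization for Markov modulated networks with application to delay constrained wireless scheduling," arXiv:0905.4757.

[5] V. S. Borkar, G. S. Kasbekar, S. Pattathil and P. Y. Shetty, "Opportunistic scheduling as restless bandits," arXiv:1706.09778, 2017.

[6] K. Yu, S. Bae and D. Lee, "Learning infinite-horizon average-reward CMDPs via state augmentation," arXiv:2609.39093, 2026.

[7] X. Zhang, Y. Hong and W. Wang, "Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs," arXiv:2502.06072, 2025.

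[8] T. Wu, M. Zurek, W. Wang and Q. Xie, "Lyapunov-based sample complexity analysis for weakly-coupled MDPs," arXiv:2606.14095, 2026.

[9] A. AmaniHamedani, A. Aouad and A. Saberi, "Adaptive approximation schemes for matching queues," arXiv:2501.08775, 2025.

[10] M. J. Neely, "Order optimal delay for opportunistic scheduling in multi-user wireless uplinks and downlinks," *IEEE/ACM Trans. Netw.*, 2008.

[11] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.

[12] J. Li and W. Yuan, "Stochastic combinatorial optimization via Poisson approximation," *Proc. ACM STOC*, 2013.

[13] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, 1982.
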